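# The limits of linear dimensionality reduction for subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering asks for a partition of high-dimensional points according to the low-dimensional subspaces that contain them. Heckel, Tschannen, and Bölcskei showed that three standard algorithms tolerate a random projection to roughly the subspace dimension $d$ if the subspace affinities are small, and argued that the problem is ill-posed below $d$. We determine how far the dimension can be reduced when the affinities are at most $\alpha$ and both the decision rule and the linear map may be tailored to the $L$ subspaces. In the worst case over the subspaces, the best achievable fraction of correctly assigned points in dimension $p$ is asymptotically $\min\{1,p/(L\alpha^2)\}$ below $p=2\sqrt{d\log L}$, and it jumps to one there. A Gaussian projection attains the jump. It is therefore minimax optimal among all linear maps, including the leading constant, precisely when $L\alpha^2$ is asymptotically at least $2\sqrt{d\log L}$. Additive noise removes the linear part of the curve and makes tailored maps more expensive by a factor of order $\log L$.

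## 1 Introduction

Data lying in a union of subspaces are often compressed by a linear map before they are clustered. Heckel, Tschannen, and Bölcskei [1] analyzed this practice for thresholding-based subspace clustering (TSC), sparse subspace clustering (SSC), and SSC by orthogonal matching pursuit (SSC-OMP). Their guarantees involve the orientations of the subspaces only through pairwise affinities. They allow a random projection to the subspace dimension $d$, up to logarithmic factors, even if the subspaces span the ambient space.

Two arguments in [1] suggest that little more is possible. A random projection to $p\le d$ dimensions maps every subspace onto $\mathbb R^p$, and principal component analysis (PCA) fails on a simple example. Neither is a lower bound for linear dimensionality reduction in general. Projected subspaces can coincide while the projected distributions differ, and a map adapted to the subspaces may do much better than PCA.

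**Formal problem statement and contributions.** Let $\mathcal S=(S_1,\dots,S_L)$ be an arrangement of $d$-dimensional subspaces of $\mathbb R^m$, with orthonormal bases $U_\ell$. We call it an *$\alpha$-arrangement* if

$$\operatorname{aff}(S_k,S_\ell):=\|U_k^TU_\ell\|_F/\sqrt d\le\alpha\qquad\text{for all }k\ne\ell .$$

We ask how many coordinates a linear map $\Phi\in\mathbb R^{p\times m}$ must retain for points to remain assignable to their subspaces. For the worst $\alpha$-arrangement and the best $\Phi$, the answer is

$$p=(1+o(1))\min\{L\alpha^2,\ 2\sqrt{d\log L}\}. \tag{1}$$

We also find the optimal accuracy below this dimension.

The lower bound comes from one arrangement that defeats all linear maps simultaneously, including PCA and transformations learned from labeled data, such as those of [6]. To match its first term, we construct a map for *every* $\alpha$-arrangement, with no genericity assumption. The construction rests on a rank inequality for sums of tensor products of subspaces, which may be of independent interest.

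**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The orthogonal projector onto $K$ is $P_K$, and $P_\ell=U_\ell U_\ell^T$. For subspaces $T,K$, set $\dim(T/K):=\dim T-\dim(T\cap K)$. Logarithms are natural and $[L]=\{1,\dots,L\}$. Constants $c,C$ are positive and absolute unless a subscript indicates otherwise.

## 2 A brief review of guarantees and performance measures

For Gaussian $\Phi$ and $N$ points, [1, Thm. 1] shows that TSC makes no false connections with high probability if

$$\alpha+C\sqrt{d/p}\le 1/(15\log N).$$

The conditions for SSC and SSC-OMP have the same form, with right-hand side $c\sqrt{\log\rho}/\log N$, where $\rho$ is the number of points per subspace dimension. Wang, Wang, and Singh [2] treat deterministic data and general subspace embeddings, and Li and Gu [3] quantify how Gaussian projection changes affinities. All of these results require $p\ge d$.

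Maps adapted to the subspaces have mostly been studied for classification. Arpit, Nwogu, and Govindaraju [5] preserve the independence of $L$ independent subspaces with $2L$ coordinates. Reboredo, Renna, Calderbank, and Rodrigues [4] show that $\min\{L-1,d+1\}$ designed measurements classify generic subspaces without error in the low-noise limit. Both are upper bounds. Nokleby, Rodrigues, and Calderbank [7] give converse bounds in a different regime, where $d<p\le m$ are proportional and $L$ is exponential in $p$.

We use the semi-random model of [1, 9] with random labels. A label $\ell$ is uniform on $[L]$, and $y=U_\ell a$ with $a$ uniform on the unit sphere of $\mathbb R^d$. Define

$$\operatorname{acc}(\mathcal S,\Phi)=\sup_{\hat\ell}\ \mathbb P[\hat\ell(\Phi y)=\ell],\qquad \operatorname{acc}_p(\mathcal S)=\sup_{\Phi\in\mathbb R^{p\times m}}\operatorname{acc}(\mathcal S,\Phi),$$

where the decision rule $\hat\ell$ may depend on $\mathcal S$ and $\Phi$.

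This quantity limits every clustering algorithm. Fix $\mathcal S$ and $\Phi$, draw $N$ independent points, and partition their images into $L$ groups by any method. The clustering error CE, that is, the fraction of misclustered points, satisfies

$$\mathbb E[\mathrm{CE}]\ge 1-\operatorname{acc}(\mathcal S,\Phi)-\sqrt{L\log L/(2N)}. \tag{2}$$

Indeed, the labels are independent given the observations. For each of the $L!$ matchings of groups to labels, the fraction of correct points is conditionally subgaussian with variance proxy $1/(4N)$. Its conditional mean is at most the average of the largest posterior probabilities, whose expectation is $\operatorname{acc}(\mathcal S,\Phi)$. The subgaussian maximal inequality gives (2).

## 3 Main results

All limits are taken along sequences of parameters with

$$\alpha\to0,\qquad L\alpha^2\to\infty,\qquad \log L=o(d). \tag{3}$$

Each of the conditions in [1] forces $\alpha\to0$ as $N$ grows. Throughout, $\eta\in(0,1)$ is fixed. We begin with the lower bound.

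**Theorem 1.** *Let $S_1,\dots,S_L$ be independent, uniformly random $d$-dimensional subspaces of $\mathbb R^m$, where $m=\lceil(\sqrt d+1)^2/\alpha^2\rceil$. Let $p\le(2-\eta)\sqrt{d\log L}$.*

*(a) With probability tending to one, $\mathcal S$ is an $\alpha$-arrangement and*
$$\operatorname{acc}_p(\mathcal S)\le \frac{p}{L\alpha^2}+o(1).$$

*(b) If $\Phi$ is drawn independently of $\mathcal S$, then $\operatorname{acc}(\mathcal S,\Phi)\to0$ in probability.*

The next two theorems show that no arrangement is asymptotically harder. Their error terms are uniform in the arrangement and its ambient dimension.

**Theorem 2.** *For every $\alpha$-arrangement and every $p$, there are a map $\Phi\in\mathbb R^{p\times m}$ and a decision rule that is almost surely correct on at least*
$$\Big(\min\Big\{1,\frac p{L\alpha^2}\Big\}-o(1)\Big)L$$
*of the subspaces.*

**Theorem 3.** *Let $p\ge(2+\eta)\sqrt{d\log L}$ and let $\Phi$ have i.i.d. standard Gaussian entries. Then $\mathbb E\operatorname{acc}(\mathcal S,\Phi)=1-o(1)$ for every $\alpha$-arrangement.*

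Theorems 1, 2, and 3 are proved in Appendices A, B, and C. Together they give the minimax accuracy.

**Corollary 1.** *With the infimum taken over all $m$ and all $\alpha$-arrangements of $L$ subspaces of dimension $d$,*

$$\inf_{\mathcal S}\operatorname{acc}_p(\mathcal S)=\begin{cases}\min\{1,\ p/(L\alpha^2)\}+o(1),& p\le(2-\eta)\sqrt{d\log L},\\[2pt] 1-o(1),& p\ge(2+\eta)\sqrt{d\log L}.\end{cases}$$

Below the jump, each well-chosen coordinate identifies about $1/\alpha^2$ subspaces. At the jump, the many small differences between the projected covariances suffice to identify almost all of them at once. Since $\sqrt{d\log L}=o(d)$, the labels remain recoverable well inside the range that [1] calls ill-posed.

If $L\alpha^2\ge2\sqrt{d\log L}$, even full knowledge of the subspaces cannot reduce the worst-case dimension by a fixed percentage relative to Gaussian projection. At the affinity level $\alpha\asymp1/\log N$ of [1, Thm. 1], this happens once $L\ge C\sqrt{d\log L}\,\log^2N$. If instead $L\alpha^2\le(2-\eta)\sqrt{d\log L}$, Theorems 1(b) and 2 show that tailored maps strictly outperform all oblivious ones.

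Theorem 1 is a clustering analogue of the theorem of Larsen and Nelson [8] that the Johnson–Lindenstrauss lemma is optimal among linear maps. Like them, we take a union bound over a net of maps. A direct approximation argument would lose a factor $\sqrt p$ in the Frobenius norm, which we avoid by convexity. A second, finer net counts the subspaces that a map can make nearly degenerate, and produces the exact slope $1/(L\alpha^2)$.

Theorem 2 develops the one-versus-all design of [4], in which each row of $\Phi$ annihilates one subspace. We annihilate each subspace by its own linear combination of the rows. If a vanishing fraction of the classes may be lost, this reduces their $L-1$ measurements by a factor of $\alpha^2$, and Theorem 1 shows that below the jump no further reduction is possible.

The scope of the results is as follows.

- By (2), Theorem 1 applies to every clustering algorithm when $N\gg L\log L$. If $\Phi$ is fitted to data, it bounds the accuracy on fresh points.
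- The decision rules in Theorems 2 and 3 use the subspaces. They show that our bound on the retained information is exact. We do not claim that TSC, SSC, or SSC-OMP attains (1).
- We measure the fraction of errors, rather than the absence of false connections.

## 4 Impact of noise

Following [1, Sec. 4], we now observe $\Phi(y+e)$, where $e\sim\mathcal N(0,(\sigma^2/m)I)$ is independent of $y$. Accuracy is defined as before.

**Theorem 4.** *Fix $\sigma>0$.*

*(a) If $p\le(2-\eta)(1+\sigma^2)\sqrt{d\log L}$ and $p=o(L\alpha^2\log L)$, then the arrangement of Theorem 1 satisfies $\operatorname{acc}_p(\mathcal S)\to0$ in probability.*

*(b) If $p\ge(2+\eta)(1+\sigma^2)\sqrt{d\log L}$, then a Gaussian $\Phi$ has expected accuracy $1-o(1)$ for every $\alpha$-arrangement.*

*(c) If $p/(L\alpha^2\log L)\to\infty$, then $\operatorname{acc}_p(\mathcal S)\to1$ for every $\alpha$-arrangement.*

For fixed $\sigma$, the critical dimension therefore has order $\min\{L\alpha^2\log L,\sqrt{d\log L}\}$. Noise costs random projection only the factor $1+\sigma^2$, whereas it costs tailored maps a factor of order $\log L$. Gaussian projection is optimal, including the constant, as soon as $L\alpha^2\gg\sqrt{d/\log L}$. We do not determine the constant when $p\asymp L\alpha^2\log L$.

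## Appendix A. Proof of Theorems 1 and 4(a)

Take the $U_\ell$ independent and Haar distributed, and put

$$V_\ell=\sqrt{m/d}\;U_\ell,\qquad b=\frac{pm}{Ld}=(1+o(1))\frac p{L\alpha^2},\qquad s=\frac1{1+\sigma^2}.$$

The noiseless case is $s=1$. In both theorems $p=o(d)$.

We use three published facts. Here $V$ is distributed as $V_\ell$.

* **(F1)** If $F$ is 1-Lipschitz in the Frobenius norm, then $\mathbb P[|F(V)-\mathbb EF(V)|\ge t]\le2e^{-cdt^2}$. This is concentration on $SO(m)$ [13, Thm. 5.17], after rescaling.
* **(F2)** For a unit vector $w$ and $0<t<1$, $\mathbb P[\|V^Tw\|\le t]\le(\sqrt e\,t)^d$ [14, Lem. 2.2].
* **(F3)** For $p\le d-4$, the law of the first $p$ coordinates of $\sqrt d\,a$ is within total variation distance $2(p+3)/(d-p-3)$ of $\mathcal N(0,I_p)$ [15].

For $k\neq\ell$ we have $\mathbb E\|U_k^TV_\ell\|_F^2=d$. By (F1), with probability at least $1-2L^2e^{-cd}\to1$, all these norms are at most $\sqrt d+1$. All affinities are then at most $(\sqrt d+1)/\sqrt m\le\alpha$.

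### A.1 Projected covariances, uniformly over all maps

Fix $0<\varepsilon\le1/10$ and set $\mu=(1+4\varepsilon)(p+1)/\sqrt d$. For $E\in\mathbb R^{p\times p}$, define

$$h(E)=\min\big\{\|B\|_F^2+\|B'\|_*:\ E=A+B+B',\ \|A\|_F\le\mu,\ \|A\|\le\varepsilon\big\}.$$

As an infimal convolution of convex functions, $h$ is convex. For $\Psi,\Psi'\in\mathbb R^{p\times m}$, put

$$E_\ell(\Psi,\Psi')=\Psi(V_\ell V_\ell^T-I)\Psi'^T.$$

**Lemma 1.** *With probability tending to one, all $\Psi,\Psi'$ of spectral norm at most one satisfy*
$$\frac1L\sum_\ell h(E_\ell(\Psi,\Psi'))\le C_\varepsilon(1+b).$$

*Proof.* First fix $\Psi,\Psi'$ of norm at most $(1-\varepsilon)^{-1}$. Write $M=VV^T-I$ and $E=\Psi M\Psi'^T$.

The matrix $M$ is symmetric and traceless, with $\|M\|_F^2=m(m-d)/d$. Its law is invariant under orthogonal conjugation. This action is irreducible on the traceless symmetric matrices, a space of dimension $(m-1)(m+2)/2$, so the covariance of $M$ is a multiple of the identity on that space. Hence, for all vectors $u,v$,

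$$\mathbb E(u^TMv)^2\le\frac{m(m-d)}{d(m-1)(m+2)}\big(\|u\|^2\|v\|^2+\langle u,v\rangle^2\big).$$

Summing over pairs of rows gives $\mathbb E\|E\|_F^2\le(1-\varepsilon)^{-4}(p^2+p)/d$. Since $(1-\varepsilon)^2(1+4\varepsilon)\ge1+\varepsilon$, Markov's inequality yields

$$\mathbb P[\|E\|_F\le\mu]\ge1-(1+\varepsilon)^{-2}\ge\varepsilon.$$

For a unit vector $w$, we have $\mathbb E\|V^Tw\|^2=1$. By (F1), $|w^TMw|\le\varepsilon/4$ except with probability $2e^{-c_\varepsilon d}$. Apply this to a $1/4$-net, of size at most $9^{2p}=e^{o(d)}$, of the unit sphere in the joint row space of $\Psi$ and $\Psi'$. With probability $1-o(1)$, the compression of $M$ to that space has norm at most $\varepsilon/2$. Thus the compact set

$$\mathcal G=\{V:\ \|E\|_F\le\mu,\ \|E\|\le\varepsilon,\ \|\Psi V\|\le2,\ \|\Psi'V\|\le2\}$$

eventually has probability at least $\varepsilon/2$.

Let $r$ be the Frobenius distance from $V$ to $\mathcal G$, and write $V=V_0+D$ with $V_0\in\mathcal G$ and $\|D\|_F=r$. Expand $E$ in $D$. The constant term is an admissible $A$, the linear term has Frobenius norm at most $5r$, and the quadratic term has nuclear norm at most $2r^2$. Hence $h(E)\le27r^2$.

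The function $r$ is 1-Lipschitz and vanishes with probability at least $\varepsilon/2$. So (F1) gives $\mathbb Er\le C_\varepsilon/\sqrt d$, and then

$$\mathbb E\exp(c\,d\,h(E))\le C_\varepsilon. \tag{4}$$

By independence, $\sum_\ell h(E_\ell(\Psi,\Psi'))\ge tL$ has probability at most $C_\varepsilon^Le^{-cdtL}$.

Now let $\mathcal M$ be an $\varepsilon$-net of the spectral-norm unit ball of $\mathbb R^{p\times m}$, with $|\mathcal M|\le(3/\varepsilon)^{pm}$. The ball lies in the convex hull of $(1-\varepsilon)^{-1}\mathcal M$. The sum in the lemma is convex in each of $\Psi$ and $\Psi'$ separately, so it suffices to bound it on the $|\mathcal M|^2$ pairs of rescaled net points. Since $pm=bLd$, the union bound succeeds when $t$ is a sufficiently large multiple of $1+b$, depending only on $\varepsilon$. ∎

### A.2 Counting nearly degenerate subspaces

**Lemma 2.** *Suppose $b\le1$. For every $\theta>0$ there is $\gamma>0$ such that, with probability tending to one, every $\Phi\in\mathbb R^{p\times m}$ with orthonormal rows satisfies*
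$$\#\{\ell:\ \sigma_{\min}(V_\ell^T\Phi^T)\le\gamma\}\le(b+3\theta)L.$$

*Proof.* Apply Lemma 1 with $\varepsilon=1/10$. Note that $\|E\|\le\varepsilon+\sqrt{h(E)}+h(E)$. By Markov's inequality there is $\Lambda=\Lambda(\theta)\ge1$ such that, for every $\Psi$,

$$\|\Psi V_\ell\|\le\Lambda\|\Psi\|\quad\text{for all but at most }\theta L\text{ indices }\ell. \tag{5}$$

Let $\gamma<1/6$. Take $(\gamma/\Lambda)$-nets $\mathcal M_1$ of the matrices with orthonormal rows, in spectral norm, and $\mathcal M_2$ of the unit sphere of $\mathbb R^p$. Their sizes are at most $(3\Lambda/\gamma)^{pm}$ and $(3\Lambda/\gamma)^p$.

Call $\ell$ *small for* $\Phi_0\in\mathcal M_1$ if $\|V_\ell^T\Phi_0^Tu\|\le3\gamma$ for some $u\in\mathcal M_2$. For fixed $\Phi_0$, these events are independent across $\ell$. By (F2) and $p=o(d)$, each eventually has probability at most

$$(3\Lambda/\gamma)^p(5\gamma)^d\le(6\gamma)^d.$$

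The probability that some $\Phi_0$ has at least $(b+\theta)L$ small indices is therefore at most

$$(3\Lambda/\gamma)^{bLd}\,2^L\,(6\gamma)^{(b+\theta)Ld}\le\big[36\Lambda(6\gamma)^\theta\big]^{Ld}.$$

This tends to zero for a sufficiently small $\gamma=\gamma(\theta)$.

Given $\Phi$, choose a nearest $\Phi_0\in\mathcal M_1$. By (5), all but $2\theta L$ indices satisfy both $\|(\Phi-\Phi_0)V_\ell\|\le\gamma$ and $\|\Phi_0V_\ell\|\le\Lambda$. By the triangle inequality, any such index with $\sigma_{\min}(V_\ell^T\Phi^T)\le\gamma$ is small for $\Phi_0$. ∎

### A.3 From covariances to accuracy

Every $\Phi\in\mathbb R^{p\times m}$ factors through a matrix with $p$ orthonormal rows, so it suffices to consider such matrices. Write $E_\ell=E_\ell(\Phi,\Phi)$. Choose $\varepsilon\le1/10$ so small that

$$(1+4\varepsilon)^2(1-\eta/2)\le1-2\varepsilon.$$

**Lemma 3.** *Let $sp\le(2-\eta)\sqrt{d\log L}$, fix $\gamma_0\in(0,1)$, and let $H=o(\log L)$. Call $\ell$ regular if $h(E_\ell)\le H$ and $I+sE_\ell\succeq\gamma_0I$. Then, uniformly in $\mathcal S$ and $\Phi$,*
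$$\operatorname{acc}(\mathcal S,\Phi)\le\frac{\#\{\ell\text{ not regular}\}}{L}+o(1).$$

*Proof.* We use the information-density method for converse bounds; see [12]. Given the label $\ell$, the observation depends on $a$ only through $p$ orthonormal coordinates. By (F3), the law of $\sqrt{sm}\,\Phi(y+e)$ is within $o(1)$ in total variation of $Q_\ell=\mathcal N(0,I+sE_\ell)$. Put $Q_0=\mathcal N(0,I)$.

Let $\ell$ be regular and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $E_\ell$. Take an optimal decomposition in the definition of $h(E_\ell)$, and pass to diagonals in an eigenbasis of $E_\ell$. This gives

$$\lambda=\bar\lambda+u+v,\qquad\|\bar\lambda\|\le\mu,\quad\|\bar\lambda\|_\infty\le\varepsilon,\quad\|u\|^2+\|v\|_1\le H.$$

Put $r=u+v$ and $\mathcal I=\{i:|r_i|\le\varepsilon\}$. For $i\in\mathcal I$, the identity $r_i^2=r_iu_i+r_iv_i$ implies $r_i^2\le u_i^2+|v_i|$. For $i\notin\mathcal I$, one of $|u_i|,|v_i|$ is at least $|r_i|/2$, so $|\lambda_i|\le2|r_i|\le8(u_i^2+|v_i|)/\varepsilon$. Consequently,

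$$\max_{i\in\mathcal I}|\lambda_i|\le2\varepsilon,\qquad\sum_{i\in\mathcal I}\lambda_i^2\le(\mu+\sqrt H)^2,\qquad\sum_{i\notin\mathcal I}|\lambda_i|\le8H/\varepsilon. \tag{6}$$

Under $Q_\ell$, the variable $W=\log(dQ_\ell/dQ_0)$ is distributed as $\frac12\sum_i[s\lambda_ig_i^2-\log(1+s\lambda_i)]$, with independent standard Gaussians $g_i$.

The function $t-\log(1+t)=\int_0^t x(1+x)^{-1}dx$ is at most $t^2/(2(1-2\varepsilon))$ for $|t|\le2\varepsilon$, and at most $|t|/\gamma_0$ for $t\ge\gamma_0-1$. Hence (6) gives

$$\mathbb EW\le\frac{s^2(\mu+\sqrt H)^2}{4(1-2\varepsilon)}+\frac{4H}{\varepsilon\gamma_0}\le(1-\eta/2+o(1))\log L,$$

$$\operatorname{Var}W\le(\mu+\sqrt H)^2+(8H/\varepsilon)^2=o(\log^2L).$$

By Chebyshev's inequality, $Q_\ell[W>(1-\eta/4)\log L]=o(1)$. For disjoint decision regions $\mathcal D_1,\dots,\mathcal D_L$, every regular $\ell$ thus satisfies

$$Q_\ell(\mathcal D_\ell)\le o(1)+L^{1-\eta/4}Q_0(\mathcal D_\ell).$$

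Sum over the regular indices, use $\sum_\ell Q_0(\mathcal D_\ell)\le1$, and divide by $L$. ∎

We now finish the three proofs. If $b=o(\log L)$, take $H=\sqrt{(1+b)\log L}=o(\log L)$. On the event of Lemma 1, every $\Phi$ has only $o(L)$ indices with $h(E_\ell)>H$.

*Theorem 4(a).* Here $b=o(\log L)$. Since $E_\ell\succeq-I$, the second regularity condition always holds with $\gamma_0=1-s>0$. Lemma 3 gives $\operatorname{acc}_p(\mathcal S)=o(1)$.

*Theorem 1(a).* The claim is trivial for $b>1$. For $b\le1$, Lemmas 2 and 3 with $\gamma_0=\gamma^2$ give $\operatorname{acc}_p(\mathcal S)\le b+3\theta+o(1)$. Let $\theta\to0$ sufficiently slowly.

*Theorem 1(b).* Condition on $\Phi$. The first part of the proof of Lemma 1, including (4), shows that each $\ell$ satisfies $\|E_\ell\|\le\varepsilon$ and $h(E_\ell)\le1$ with probability $1-o(1)$. Apply Lemma 3 with $H=1$ and $\gamma_0=1/2$. ∎

## Appendix B. Proof of Theorem 2

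Identify $c\otimes u$ with the matrix $cu^T$. The functional $c^T\Phi$ vanishes on $S$ exactly when $\Phi$ is orthogonal to $c\otimes S$. We impose one such constraint per subspace. The difficulty is to show that the constraints together rarely force a functional to vanish on a second subspace as well.

### B.1 A rank inequality

**Lemma 4.** *Let $T_1,\dots,T_n$ be subspaces of $\mathbb R^m$, and let $c_1,\dots,c_n$ be independent standard Gaussian vectors in $\mathbb R^q$. Put*
$$\nu=\min_{K}\Big\{q\dim K+\sum_j\dim(T_j/K)\Big\},$$
*where $K$ ranges over subspaces of $\mathbb R^m$. Then, almost surely,*
$$\Big(1-\frac1{\sqrt{2q}}\Big)\nu\ \le\ \dim\sum_jc_j\otimes T_j\ \le\ \nu.$$

When the $T_j$ are lines, the upper bound is an equality, by Lovász's theorem on matrix spaces generated by rank-one matrices [10]. In general, $\nu$ is the non-commutative rank of the associated matrix space, and the general comparison of Fortin and Reutenauer [11] gives the factor $1/2$. We need a factor tending to one, uniformly in the dimensions of the $T_j$.

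*Proof.* The upper bound follows by passing to the quotient by $\mathbb R^q\otimes K$.

For $A\subseteq[n]$ and $i\ge1$, let $r_i(A)$ be the dimension of $Z_A=\sum_{j\in A}c_j\otimes T_j$ when the $c_j$ are Gaussian in $\mathbb R^i$. It is almost surely constant, being the rank of a matrix with entries linear in the $c_j$. The function $r_i$ is submodular. Put $r_0=0$.

Draw one more Gaussian vector $c_0\in\mathbb R^i$ and set

$$K_A=\{u\in\mathbb R^m:\ c_0\otimes u\in Z_A\}.$$

Project the first tensor factor onto $c_0^\perp$. Restricted to $Z_A$, this map has kernel $c_0\otimes K_A$, and its image almost surely has dimension $r_{i-1}(A)$. Thus

$$\dim K_A=r_i(A)-r_{i-1}(A).$$

For any $j\in[n]$, let $\partial_j(A)=r_i(A\cup\{j\})-r_i(A\setminus\{j\})$. Computing this difference with $c_0$ in the role of $c_j$ gives, almost surely,

$$\partial_j(A)=\dim(T_j/K_{A\setminus\{j\}})\ge\dim(T_j/K_A).$$

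Taking $K=K_A$ in the definition of $\nu$, we obtain

$$\sum_{j=1}^n\partial_j(A)+q\,[r_i(A)-r_{i-1}(A)]\ge\nu. \tag{7}$$

Give each $j$ an independent uniform label in $[q]$. Let $A_t$ be the set of indices with label at most $t$, and put $R(t,i)=\mathbb E\,r_i(A_t)$. By submodularity,

$$r_i(A_t)-r_i(A_{t-1})\ge\sum_{j\text{ with label }t}\partial_j(A_t).$$

The quantity $\partial_j(A_t)$ depends only on $A_t\setminus\{j\}$, so it is independent of the label of $j$. The expectation of the right-hand side is therefore $q^{-1}\sum_j\mathbb E\,\partial_j(A_t)$. Combining this with (7) yields

$$2R(t,i)\ge R(t-1,i)+R(t,i-1)+\nu/q\qquad(1\le t,i\le q). \tag{8}$$

Let $G(t,i)=\sqrt{(t-i)^2+t+i}$. Concavity of the square root gives $G(t-1,i)+G(t,i-1)\le2G(t,i)$. We claim that

$$R(t,i)\ge\frac\nu{2q}\,\big[t+i-G(t,i)\big].$$

If $t=0$ or $i=0$, the right-hand side is nonpositive. The remaining cases follow from (8) by induction on $t+i$. At $t=i=q$, the claim is the desired lower bound. ∎

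### B.2 Separating one block of subspaces

Fix $\theta\in(0,1/3)$ and put $\varepsilon=\theta/3$. Let $\mathcal R\subseteq[L]$ with $|\mathcal R|\ge\theta L$. For a subspace $K$, define

$$\delta_j(K)=\frac{\dim(S_j\cap K)}d,\qquad\kappa(K)=\frac{\alpha^2\dim K}d.$$

A set in a subscript denotes an average, so that $\delta_J=|J|^{-1}\sum_{j\in J}\delta_j$.

Choose a nonempty $J\subseteq\mathcal R$ and a subspace $K_0$ that maximize

$$F(J,K)=\delta_J(K)-(1+\theta)\kappa(K)+\varepsilon\log(|J|/|\mathcal R|).$$

The function takes finitely many values, so its maximum $F^*$ is attained. Since $F^*\ge F(\mathcal R,\{0\})=0$, we have

$$|J|\ge e^{-1/\varepsilon}\theta L,\qquad\kappa(K_0)\le1. \tag{9}$$

In particular, $|J|\alpha^2\to\infty$. Put $q=\lceil(1+\theta)|J|\alpha^2\rceil$, draw Gaussian vectors $c_j\in\mathbb R^q$ for $j\in J$, and let $Z=\sum_{j\in J}c_j\otimes S_j$.

Say that $j\in J$ *hides* $k\in[L]\setminus\{j\}$ if $c_j\otimes S_k\subseteq Z$. This means that replacing $S_j$ by $S_j+S_k$ leaves $\dim Z$ unchanged. Both dimensions are almost surely constant, so the hiding relation is almost surely deterministic.

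Choose a maximal collection of pairwise disjoint pairs $\{j,k(j)\}$, indexed by $j\in B\subseteq J$, such that $j$ hides $k(j)$.

**Lemma 5.** *Eventually $|B|<\theta|J|$, uniformly in $\mathcal S$ and $\mathcal R$.*

*Proof.* Suppose $f:=|B|/|J|\ge\theta$.

*Step 1: a subspace modulo which the pairs almost coincide.* Put $T_j=S_j+S_{k(j)}$ for $j\in B$, and $T_j=S_j$ for $j\in J\setminus B$. Then $\sum_jc_j\otimes T_j=Z$.

Let $K$ attain the minimum in Lemma 4 for the $T_j$. That minimum is at most $2|J|d$. Applying the lower bound of the lemma to the $T_j$ and the upper bound to the $S_j$ gives

$$q\dim K+\sum_{j\in J}\dim(T_j/K)\le q\dim K_0+\sum_{j\in J}\dim(S_j/K_0)+|J|d\sqrt{2/q}.$$

From now on, $\delta_j$ and $\kappa$ refer to $K$. Write $\dim(T_j/K)=d(1-\delta_j+\zeta_j)$, where $\zeta_j\ge0$. Dividing the last display by $|J|d$ and using (9), we get

$$F(J,K)\ge F^*+\zeta_J-\xi,\qquad\xi:=\frac1{|J|\alpha^2}+\sqrt{2/q}=o(1). \tag{10}$$

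Since $F(J,K)\le F^*$, this implies $\zeta_J\le\xi$, and hence $\zeta_B\le\xi/\theta$. Since $F^*\ge0$, it also implies $\delta_J\ge(1+\theta)\kappa-\xi$.

If $f<1$, then (10) gives $F(J\setminus B,K)\le F(J,K)+\xi$, that is,

$$\frac f{1-f}(\delta_J-\delta_B)\le\varepsilon\log\frac1{1-f}+\xi\le\frac{\varepsilon f}{1-f}+\xi.$$

So $\delta_B\ge\delta_J-\varepsilon-\xi/\theta$, which is also true when $f=1$. Altogether,

$$\delta_B-\zeta_B\ge(1+\theta)\kappa-\varepsilon-o(1). \tag{11}$$

*Step 2: small affinities exclude such a subspace.* Fix $j\in B$ and let $k=k(j)$. The nonzero eigenvalues of $P_j+P_k$ are among the numbers $1\pm\cos\vartheta_i$, where the $\vartheta_i$ are the principal angles between $S_j$ and $S_k$. By Cauchy–Schwarz, $\sum_i\cos\vartheta_i\le\alpha d$.

Let $\Pi$ be the orthogonal projector onto $P_{K^\perp}T_j$. It has rank $d(1-\delta_j+\zeta_j)$ and agrees with $P_{K^\perp}$ on $T_j$. Therefore

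$$\operatorname{tr}P_{K^\perp}(P_j+P_k)=\operatorname{tr}\Pi(P_j+P_k)\le d(1-\delta_j+\zeta_j)+\alpha d.$$

Let $M=\sum_{j\in B}(P_j+P_{k(j)})$. Subtracting the last inequality from $\operatorname{tr}(P_j+P_k)=2d$ and summing gives

$$\operatorname{tr}P_KM\ge|B|d\,(1+\delta_B-\zeta_B-\alpha).$$

The $2|B|$ indices occurring in $M$ are distinct, so $\|M\|_F^2\le2|B|d+4|B|^2\alpha^2d$. From $\operatorname{tr}P_KM\le\sqrt{\dim K}\,\|M\|_F$ and $|B|\alpha^2\to\infty$, we conclude that

$$1+\delta_B-\zeta_B-\alpha\le2\sqrt{\kappa\Big(1+\frac1{2|B|\alpha^2}\Big)}\le(1+\theta)\kappa+\frac{1+o(1)}{1+\theta}.$$

Together with (11) and $\alpha\to0$, this gives $1-\varepsilon\le(1+\theta)^{-1}+o(1)$. That is false for $\varepsilon=\theta/3$. ∎

Let $\Phi_J\in\mathbb R^{q\times m}$ be a standard Gaussian element of $Z^\perp$. The functional $\psi_j=c_j^T\Phi_J$ vanishes on $S_j$. Almost surely, it vanishes on another $S_k$ only if $j$ hides $k$. Fix such a realization.

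*Discard* the $2|B|\le2\theta|J|$ indices in the chosen pairs. By maximality of the collection, every hiding pair contains a discarded index.

### B.3 Stacking the blocks

Start with $\mathcal R=[L]$, construct a block $J$, remove it from $\mathcal R$, and repeat until $|\mathcal R|<\theta L$. By (9), there are $O_\theta(1)$ rounds. Stacking the matrices $\Phi_J$ gives a map $\Phi$ with at most

$$(1+\theta)L\alpha^2+O_\theta(1)$$

rows.

Call an index *kept* if it belongs to a block and is never discarded. At least $(1-3\theta)L$ indices are kept. For a kept $j$, the value $\psi_j(y)$ can be computed from $\Phi y$, and $\psi_j$ vanishes identically on $S_j$ but on no other kept subspace. Hence the rule that outputs a kept $j$ with $\psi_j(y)=0$ is almost surely correct on every kept subspace.

For general $p$, pass to a subsequence on which $\min\{1,p/(L\alpha^2)\}\to\beta$. There is nothing to prove if $\beta=0$. Otherwise, apply the construction to any $\lfloor\beta L/(1+2\theta)\rfloor$ of the subspaces. It eventually uses at most $p$ rows, and it keeps a fraction at least $\beta(1-3\theta)/(1+2\theta)-o(1)$ of all $L$ subspaces. Letting $\theta\to0$ proves Theorem 2. ∎

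## Appendix C. Proof of Theorems 3, 4(b), and 4(c)

Fix $\sigma\ge0$ and put $s=1/(1+\sigma^2)$. Our estimates are uniform in the true label, which we take to be $1$. Let $z=y+e$ and $w_\ell=\|P_\ell z\|^2$.

Cauchy–Schwarz gives $(Ld)^2\le m\|\sum_\ell P_\ell\|_F^2\le m(Ld+L^2\alpha^2d)$, that is,

$$Ld/m\le1+L\alpha^2. \tag{12}$$

In particular, $d/m\to0$. For $\ell\ne1$, the function $a\mapsto\|P_\ell U_1a\|$ is 1-Lipschitz and has second moment at most $\alpha^2$. Spherical and Gaussian concentration, together with $\log L=o(d)$, show that $\max_{\ell\ne1}\|P_\ell y\|$ and $\max_\ell\|P_\ell e\|$ tend to zero in probability. Hence, in probability,

$$w_1\to1,\qquad\max_{\ell\ne1}w_\ell\to0,\qquad\|z\|^2\to1+\sigma^2. \tag{13}$$

### C.1 Gaussian projection

Given $x=\Phi z$, output the $\ell$ that maximizes

$$\tau_\ell=\|P_\ell\Phi^Tx\|^2/\|x\|^2.$$

This is a subspace version of the compressive matched filter; see [16].

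Condition on $z$ and put $\hat z=z/\|z\|$. The vector $\Phi\hat z$ is independent of $\Phi(I-\hat z\hat z^T)$. Therefore $\Phi^Tx/\|x\|$ is distributed as $g+\beta\hat z$, where $g\sim\mathcal N(0,I_m)$ is independent of $\Phi\hat z$ and

$$\beta=\|\Phi\hat z\|-\langle g,\hat z\rangle=(1+o_{\mathbb P}(1))\sqrt p.$$

Jointly in $\ell$, the scores are thus distributed as

$$\|P_\ell g\|^2+2\beta\langle g,P_\ell\hat z\rangle+\beta^2w_\ell/\|z\|^2.$$

The middle terms are uniformly $O_{\mathbb P}(\sqrt{p\log L})=o_{\mathbb P}(p)$, because $p\ge\sqrt{d\log L}\gg\log L$. Also $\|P_1g\|^2=d+O_{\mathbb P}(\sqrt d)=d+o_{\mathbb P}(p)$. By (13),

$$\tau_1=d+sp+o_{\mathbb P}(p).$$

For the other scores, use the chi-square bound $\mathbb P[\|P_\ell g\|^2>d+2\sqrt{dt}+2t]\le e^{-t}$ with $t=(1+\eta/2)\log L$. A union bound and (13) give

$$\max_{\ell\ne1}\tau_\ell\le d+(2+\eta/2)\sqrt{d\log L}+o_{\mathbb P}(p).$$

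Since $sp\ge(2+\eta)\sqrt{d\log L}$, the true label has the largest score with probability tending to one. This proves Theorems 3 and 4(b). ∎

### C.2 A tailored map that tolerates noise

Write $p=\omega L\alpha^2\log L$ with $\omega\to\infty$, and set $\pi_0=1/(L\alpha^2\sqrt\omega)$. As in random group testing, each row probes a random set of subspaces. The $i$th row of $\Phi$ is

$$\sum_\ell\chi_{i\ell}(P_\ell g_{i\ell})^T,$$

where the $\chi_{i\ell}$ are Bernoulli$(\pi_0)$, the $g_{i\ell}$ are standard Gaussian vectors, and all are independent. Given $z$ and the $\chi_{i\ell}$, the coordinate $x_i$ of $x=\Phi z$ is centered Gaussian with variance $\sum_\ell\chi_{i\ell}w_\ell$.

By (12), $\mathbb E\sum_{\ell\ne1}w_\ell\le L\alpha^2+\sigma^2(1+L\alpha^2)$. Together with (13), this shows that $\pi_0\sum_\ell w_\ell\to0$ in probability.

Output the $k$ with the largest score $\#\{i:\chi_{ik}=1,\ |x_i|>1/2\}$. Given $z$, this score is binomial with parameters $p$ and $\pi_0\pi_k$, where $\pi_k=\mathbb P[|x_i|>1/2\mid z,\chi_{ik}=1]$. With probability tending to one over $z$, (13) and Markov's inequality give

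$$\pi_1\ge\mathbb P[|\mathcal N(0,w_1)|>1/2]\ge\tfrac12,\qquad\pi_k\le4\Big(w_k+\pi_0\sum_\ell w_\ell\Big)\le\tfrac18\quad(k\ne1).$$

By Chernoff's bound, the score of label $1$ then exceeds $p\pi_0/4$ and all other scores fall below it, except with probability

$$Le^{-cp\pi_0}=L^{1-c\sqrt\omega}\to0.$$

Some realization of the design performs at least as well as the average. This proves Theorem 4(c). ∎
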